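# Limit Laws and Confidence Sets for the Argmax Change Point Estimator in High Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Liu (2024) locate a change in a high dimensional regression by maximizing a de-biased lasso process over time and over a group $\mathcal G$ of coordinates. We ask how the competition among coordinates affects the distribution of this estimator. Once the largest jump $\Delta$ exceeds an explicit multiple of $\sqrt{\log|\mathcal G|/n}$, the error is $O_p(1/(n\Delta^2))$, with no logarithmic factor. For small jumps, its limit is the classical law of the maximizer of a drifted Brownian motion, tilted by $e^{\lambda M}$. Here $M$ is the height of the maximum, and $\lambda$ is the share of noise in the winning coordinate. Classical intervals can therefore have arbitrarily small coverage. We give a closed-form confidence set that accounts for all competitors and is asymptotically exact without any lower bound on the signal.

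## 1 Introduction

Linear models with many covariates are often fitted to observations ordered by time or age, and their coefficients need not stay constant along this order. Consider the model
$$Y_i=X_i^\top\beta^{(1)}\mathbf 1\{i\le k_*\}+X_i^\top\beta^{(2)}\mathbf 1\{i>k_*\}+\epsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
where $\beta^{(1)},\beta^{(2)}\in\mathbb R^p$ are $s$-sparse. Put $t_0=k_*/n$ and $\delta=\beta^{(1)}-\beta^{(2)}$. For a group $\mathcal G\subset\{1,\dots,p\}$, put $\Delta=\max_{j\in\mathcal G}|\delta_j|$.

Liu, Zhang and Liu (2024) estimate $t_0$ by the split $\hat t$ at which a weighted difference of de-biased lasso estimators has the largest sup norm on $\mathcal G$. They obtain the high probability bound
$$|\hat t-t_0|\le C\log(|\mathcal G|n)/(n\Delta^2)$$
when $n\Delta^2\gg\log(|\mathcal G|n)$ and $s\|\delta\|_\infty$ is bounded. Their estimator selects a coordinate and a time from the same data. What does this selection do to the distribution of $\hat t$, and how can a confidence statement be attached to it?

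In fixed dimension, the error of a change point estimator for a small jump is described by the maximizer of a two-sided Brownian motion with drift (Yao, 1987; Antoch et al., 1995; Bai, 1997). Worsley (1986) and Siegmund (1988) built confidence sets by conditioning on sufficient statistics, and Elliott and Müller (2007) treated weak breaks.

In high dimensions, sup norm estimators were studied by Jirak (2015) and Yu and Chen (2021) for means, and by Cho, Kley and Li (2024) and Cho and Li (2025) for regression. Their error bounds contain logarithmic factors and come without a limit law. Dimension-free rates are available after sample splitting (Wang and Samworth, 2018). Xu et al. (2024) derived limit laws for a refitted estimator in (1.1). They allow temporal dependence, and their rate is faster than ours when many coordinates change, but they need at least $n\|\delta\|_2^2\gg s^2\log^3(pn)$. Hore and Ramdas (2026) obtain finite sample confidence sets by permuting the data on either side of each candidate split. For the present statistic, this would require recomputing a lasso process for every candidate and every permutation.

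To our knowledge, the distribution of the sup norm argmax has not been determined. This paper makes three contributions.

1. We prove the rate $O_p(1/(n\Delta^2))$ when $n\Delta^2$ exceeds an explicit multiple of $\log|\mathcal G|$.
2. We find the limit law in this range for an arbitrary pattern of small jumps. It is classical when $n\Delta^2\gg\log|\mathcal G|$. In general it is a mixture of exponential tilts of the classical law.
3. We construct an asymptotically exact confidence set that needs no resampling and no minimum signal strength. Its diameter is $O_p(1/(n\Delta^2))$ once $n\Delta^2\ge C\log|\mathcal G|$.

The conditioning idea is that of Worsley and Siegmund. Exponential tilting of the leader's increment is known for Poisson systems of competing particles (Ruzmaikina and Aizenman, 2005). Our use of hypercontractivity is in the spirit of Chatterjee (2014), and bounds related to Lemma B.4(iv) appear in Belloni, Fang and Shen (2024).

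Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

We write $\|z\|=\max_{j\in\mathcal G}|z_j|$, $L=\log(pn)$ and $\ell=\log|\mathcal G|$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry. Positive constants $c,C$ do not depend on $n$ or $p$.

## 2 Methodology

### 2.1 The argmax estimator

Fix $\tau_0\in(0,1/2)$ and let $\mathbb T$ be the set of points $t=k/n$ in $[\tau_0,1-\tau_0]$. For an interval $J$ of indices, define
$$\hat\beta_J=\arg\min_\beta\ \frac12\sum_{i\in J}(Y_i-X_i^\top\beta)^2+A\sqrt{|J|L}\,\|\beta\|_1,$$
$$\breve\beta_J=\hat\beta_J+\frac{\hat\Theta}{|J|}\sum_{i\in J}X_i(Y_i-X_i^\top\hat\beta_J).$$
We take the minimizer of least Euclidean norm. The matrix $\hat\Theta$ estimates $\Theta=\Sigma^{-1}$, where $\Sigma=\operatorname{Cov}(X_1)$. Following Liu, Zhang and Liu (2024), set
$$Z(t)=\sqrt n\,t(1-t)\big(\breve\beta_{(0,k]}-\breve\beta_{(k,n]}\big),\qquad T=\max_{t\in\mathbb T}\|Z(t)\|.$$
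Let $(\hat j,\hat t)\in\mathcal G\times\mathbb T$ attain this maximum.

### 2.2 New confidence set

Let $\sigma^2=\operatorname{Var}(\epsilon_1)$ and $\gamma_j=\sigma^2\Theta_{jj}$. Given $Z_j(t_0)=z_j$, the process $Z_j$ is approximately a Brownian bridge from $0$ to $z_j$, followed by an independent bridge back to $0$. This description does not involve $\delta$.

A bridge with variance parameter $\gamma$, running from $a$ to $a'$ in time $u$, reaches a level $x\ge\max(a,a')$ with probability
$$\exp\{-2(x-a)(x-a')/(u\gamma)\}. \tag{2.1}$$
Treating all crossings as independent leads to
$$F(x;z,t,\gamma)=\prod_{j\in\mathcal G}\ \prod_{\varsigma=\pm1}\Big(1-e^{-2x(x-\varsigma z_j)/(t\gamma_j)}\Big)\Big(1-e^{-2x(x-\varsigma z_j)/((1-t)\gamma_j)}\Big) \tag{2.2}$$
for $x\ge\|z\|$, with $F=0$ otherwise. Given positive estimators $\hat\gamma_j$, define
$$\hat F(t)=F(T;Z(t),t,\hat\gamma),\qquad \mathcal C_\alpha=\{t\in\mathbb T:\hat F(t)\le1-\alpha\}.$$

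The set $\mathcal C_\alpha$ contains $\hat t$ and costs $O(n|\mathcal G|)$ operations once $Z$ is known. Although the coordinates of $Z$ are correlated, we show that (2.2) needs no correction.

## 3 Theoretical properties

### 3.1 Basic assumptions

Let $K$ be a fixed constant.

**Assumption (A.1).** The $X_i$ are i.i.d. and centered, $\|v^\top X_1\|_{\psi_2}\le K$ for unit vectors $v$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**Assumption (A.2).** The $\epsilon_i$ are i.i.d., centered and independent of the design, with $\|\epsilon_1\|_{\psi_2}\le K$ and $\sigma^2\ge1/K$.

**Assumption (A.3).** We have $t_0\to\tau\in(\tau_0,1-\tau_0)$, $|\mathcal G|\to\infty$, $s\ge1$, $sL^5=o(\sqrt n)$ and $L^{25}=o(n)$.

**Assumption (A.4).** We have $\|\delta\|_2\le K$ and $\sqrt s\,L^5\|\delta\|_2=o(1+\sqrt n\Delta)$.

**Assumption (A.5).** The constant $A$ is sufficiently large, and $\hat\Theta$ is a symmetric function of $X_1,\dots,X_n$. With probability tending to one,
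$$\max_j\|\hat\Theta_j-\Theta_j\|_1\le Ks\sqrt{L/n},\qquad \|\hat\Theta\hat\Sigma-\mathrm I\|_{\max}\le K\sqrt{L/n},$$
where $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and subscripts denote rows. Also, $\max_j|\hat\gamma_j-\gamma_j|=o_p(L^{-3})$.

The powers of $L$ are not optimized and are larger than in Liu, Zhang and Liu (2024), who also allow $\tau_0\to0$. The second part of (A.4) only restricts jumps outside $\mathcal G$. It follows from (A.3) whenever $\|\delta\|_\infty=O(\Delta)$, in particular when $\mathcal G=\{1,\dots,p\}$.

If the rows of $\Theta$ are $s$-sparse, the node-wise lasso satisfies (A.5); see van de Geer et al. (2014). One may take $\hat\gamma_j=\hat\sigma^2\hat\Theta_{jj}$, where $\hat\sigma^2$ is the mean squared lasso residual on the first $\lceil n\tau_0\rceil$ observations.

### 3.2 Main results

#### 3.2.1 The distribution of the estimator

Put $g_0=t_0(1-t_0)$, $\underline\tau=\min(\tau,1-\tau)$, $\bar\gamma=\max_{j\in\mathcal G}\gamma_j$ and $\Gamma=\sigma^2\Theta_{\mathcal G\mathcal G}$. For $y\sim N(\sqrt n\,g_0\delta_{\mathcal G},g_0\Gamma)$, define
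$$x_n=\mathbb E\|y\|,\qquad \lambda_j=1-\frac{\sqrt n\,g_0|\delta_j|}{x_n},\qquad \bar\lambda_n=\frac{\sqrt{2g_0\bar\gamma\ell}}{x_n}.$$
Thus $x_n$ is the level needed to win, and $\lambda_j\in[0,1]$ is the share of it that coordinate $j$ must obtain from noise. For $0<\theta\le1$, consider the signal condition
$$\limsup\bar\lambda_n<2\theta\underline\tau. \tag{S$_\theta$}$$
Since $x_n\ge\sqrt n\,g_0\Delta$, this holds if, for some fixed $\eta>0$,
$$\Delta\ge\frac{1+\eta}{2\theta\underline\tau}\sqrt{\frac{2\bar\gamma\log|\mathcal G|}{ng_0}}.$$

**Theorem 3.1.** *Under (A.1)–(A.5) and $(\mathrm S_1)$, we have $|\hat t-t_0|=O_p(1/(n\Delta^2))$.*

To describe the limit, let $B$ be a two-sided standard Brownian motion and set
$$\Xi(v)=B(v)-\tau v_+-(1-\tau)v_-,\qquad M=\max_v\Xi(v),\qquad V=\arg\max_v\Xi(v).$$
Then
$$\mathbb P(M\le m)=(1-e^{-2\tau m})(1-e^{-2(1-\tau)m}). \tag{3.1}$$
For $0\le\lambda<2\underline\tau$, define the distribution function
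$$\mathcal L_\lambda(v)=\frac{\mathbb E[e^{\lambda M}\mathbf 1\{V\le v\}]}{\mathbb Ee^{\lambda M}}.$$
The classical law is $\mathcal L_0$. The denominator is infinite for $\lambda\ge2\underline\tau$.

**Theorem 3.2.** *Suppose (A.1)–(A.5) and $(\mathrm S_1)$ hold, and $\|\delta\|_2\to0$. Then $T/x_n\to1$ in probability and $\lambda_{\hat j}\le\bar\lambda_n+o_p(1)$. Moreover, for every $v\in\mathbb R$,*
$$\mathbb P\Big(\frac{x_n^2(\hat t-t_0)}{g_0^2\gamma_{\hat j}}\le v\ \Big|\ \hat j\Big)-\mathcal L_{\lambda_{\hat j}}(v)=o_p(1).$$

Apart from scale, the number, sizes and correlations of the competitors affect the error only through the noise share of the winner.

**Corollary 3.1.** *Suppose (A.1)–(A.5) hold and $\|\delta\|_2\to0$. Let $V^{(\lambda)}$ have law $\mathcal L_\lambda$.*

*(i) If $n\Delta^2/\ell\to\infty$, then $n\Delta^2(\hat t-t_0)/\gamma_{\hat j}\Rightarrow V^{(0)}$.*

*(ii) Fix $\lambda\in(0,2\underline\tau)$. If $\gamma_j=\gamma$ and $|\delta_j|=(\lambda^{-1}-1)\sqrt{2\gamma\ell/(ng_0)}$ for all $j\in\mathcal G$, then*
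$$T^2(\hat t-t_0)/(g_0^2\gamma)\Rightarrow V^{(\lambda)}.$$

Thus every member of the family occurs.

**Remark 3.1.** Take $\tau=1/2$. Under the tilt, $M$ is a sum of independent exponentials with rates $1-\lambda$ and $2-\lambda$. Given $M=m$, the variable $|V|$ has the law of the time at which a Brownian motion with drift $1/2$ first reaches $m$. Hence $|V^{(\lambda)}|$ is strictly stochastically increasing in $\lambda$ and diverges as $\lambda\uparrow1$.

The classical interval uses the quantiles of $\mathcal L_0$ and the estimated jump $T/(\sqrt n\,\hat t(1-\hat t))$. In case (ii), its limiting coverage is below the nominal level and tends to zero as $\lambda\uparrow1$.

#### 3.2.2 The validity of the confidence set

**Theorem 3.3.** *Suppose (A.1)–(A.5) hold and $\|\delta\|_2\to0$. Then $\hat F(t_0)$ converges in distribution to the uniform law on $[0,1]$. In particular, for every $\alpha\in(0,1)$,*
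$$\mathbb P(t_0\in\mathcal C_\alpha)\to1-\alpha.$$

No signal condition is imposed, so $\hat t$ need not be consistent. The last result shows that the set is short once the change is strong enough.

**Theorem 3.4.** *Under (A.1)–(A.5) and $(\mathrm S_{\tau_0})$, for every $\alpha\in(0,1)$,*
$$\max_{t\in\mathcal C_\alpha}|t-t_0|=O_p\big(1/(n\Delta^2)\big).$$

## 4 Conclusions

Searching over many coordinates costs the argmax estimator nothing in rate. It does change the limit law, by a tilt equal to the noise share of the winning coordinate. Conditioning on the whole de-biased vector removes this unknown quantity and gives an explicit pivot.

Our results are asymptotic and concern one change in independent data. We have not studied finite sample accuracy. The limit law at the boundary $\lambda=2\underline\tau$ and the extension to several changes remain open.

# Appendix

## A Some notations

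Set
$$S=\sqrt n\Delta,\qquad \varrho=L^{-5/2},\qquad \nu=\sqrt{sL/n}\,\|\delta\|_2,$$
$$d(h)=\sqrt{hL}+L,\qquad \bar t=\max(t_0,1-t_0).$$
By passing to subsequences, we may assume that the signal is either *weak*, meaning $S\le L^2$ for all $n$, or *strong*, meaning $S>L^2$ for all $n$.

Let $\xi_i=\Theta X_i\epsilon_i$, $\zeta_i=(\Theta X_iX_i^\top-\mathrm I)\delta$ and $g(t)=\min(t,t_0)-tt_0$. Define
$$Z^\circ(t)=\sqrt n\,g(t)\delta+n^{-1/2}\sum_{i=1}^n(\mathbf 1\{i\le nt\}-t)\xi_i.$$
For $t\in[0,1]$, let $G(t)$ be $\sqrt n\,g(t)\delta_{\mathcal G}$ plus a Brownian bridge with covariance matrix $\Gamma$. On $\mathcal G\times\mathbb T$, it has the same mean and covariance as $Z^\circ$.

Put $y=G(t_0)$. The process $G(t)-g(t)y/g_0$ is independent of $y$ and consists of independent bridges on $[0,t_0]$ and $[t_0,1]$. The correlation matrix $R$ of $\Gamma$ has spectrum in $[c,C]$.

Finally, define
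$$J(b)=\{j\in\mathcal G:|y_j|\ge\|y\|-b/x_n\}.$$
Call $(j,t)$ *$b$-remote* if $j\notin J(b)$ or $|t-t_0|>b/x_n^2$. Statements for $t<t_0$ follow from those for $t>t_0$ by reversing time.

## B Useful lemmas

Assumptions (A.1)–(A.5) are in force throughout.

**Lemma B.1.** *With probability tending to one,*
$$\|Z(t_0)-Z^\circ(t_0)\|_\infty\le \frac{CsL}{\sqrt n},\qquad \max_{t\in\mathbb T}\|Z(t)-Z^\circ(t)\|_\infty\le \frac{CsL}{\sqrt n}+C\sqrt n\,\nu.$$
*Moreover, for all $t=k/n>t_0$ in $\mathbb T$, with $h=k-k_*$,*
$$\sqrt n\Big\{Z(t)-\frac{g(t)}{g_0}Z(t_0)\Big\}=\sum_{i=k_*+1}^k(\xi_i-\bar\xi)-(1-t)\sum_{i=k_*+1}^k(\zeta_i-\bar\zeta)+r_k. \tag{B.1}$$
*Bars denote averages over $i>k_*$. Both sums have sup norm at most $Cd(h)$, and $\|r_k\|_\infty\le Cs\sqrt{L/n}\,d(h)+C\nu h$.*

A *monotone maximum* of an array $z$ is a maximum of finitely many terms $f(\pm z_j(t))$, where $(j,t)\in\mathcal G\times\mathbb T$ and each $f$ is nondecreasing and 1-Lipschitz.

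**Lemma B.2.** *Let $D=\Psi_1-\Psi_2$ be a difference of monotone maxima. Suppose the signal is weak, or only $t=t_0$ occurs in $D$. Then, uniformly in $D$ and $a$,*
$$\mathbb P(D(G)\le a-2\varrho)-o(1)\le\mathbb P(D(Z)\le a)\le\mathbb P(D(G)\le a+2\varrho)+o(1).$$

**Lemma B.3.** *Let $U_j$, $j\in\mathcal G$, be centered, jointly Gaussian, continuous processes with $\operatorname{Cov}(U_j(t),U_l(t'))=R_{jl}\mathcal K(t,t')$.*

*(i) For square integrable $f_j$, we have $\operatorname{Var}\sum_jf_j(U_j)\le\|R\|_{\rm op}\sum_j\operatorname{Var}f_j(U_j)$.*

*(ii) Let $A_j\in\sigma(U_j)$ have probability $\pi_j$. Suppose $|R_{jl}|\le r$ whenever $j\ne l$ and $\pi_j,\pi_l>\varepsilon$. For every $N\ge1$,*
$$\Big|\mathbb P\Big(\bigcap_jA_j^c\Big)-\prod_j(1-\pi_j)\Big|\le C\Big\{N^{-1}+\sqrt{N\varepsilon^c}+(N/\varepsilon)^{3/2}\sqrt r\Big\}.$$

**Lemma B.4.**

*(i) We have $x_n\asymp S+\sqrt\ell$ and $\|y\|=x_n+O_p(1)$.*

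*(ii) For fixed $b$, we have $|J(b)|=O_p(1)$ and $\max_{j\ne l\in J(b)}|R_{jl}|=o_p(1)$. If each $\eta_j$ is independent of $y_j$ and $\mathbb E\eta_j^2\le C$, then $\max_{j\in J(b)}|\eta_j|=O_p(1)$.*

*(iii) Under $(\mathrm S_\theta)$,*
$$\sum_j\exp\{-2\theta x_n(\|y\|-|y_j|)/(\bar t\gamma_j)\}=O_p(1).$$

*(iv) The two largest $|y_j|$ are within $u$ of each other with probability at most $Cu\sqrt\ell$.*

In particular, $\varrho x_n\to0$ for weak signals.

**Lemma B.5.** *Assume $(\mathrm S_\theta)$. Put $x=\|y\|-1/x_n$ and*
$$\Lambda_{j\varsigma}(t)=\frac{2x\{x-\varsigma G_j(t)\}}{u(t)\gamma_j},$$
*where $u(t)=t$ for $t<t_0$ and $u(t)=1-t$ otherwise. There are $\theta'\in(0,\theta)$ and $\mathcal Q_n=O_p(1)$ such that, with probability tending to one, for all $b>0$,*
$$\sum_{j,\varsigma}\mathbb E\Big[\sup_{t:\,(j,t)\ b\text{-remote}}e^{-\theta'\Lambda_{j\varsigma}(t)}\ \Big|\ y\Big]\le\mathcal Q_ne^{-cb}.$$
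*The same bound holds for the conditional probability that $|G_j(t)|\ge x$ at some $b$-remote pair.*

**Lemma B.6.** *Suppose the signal is strong. Let $j^*$ be the smallest maximizer of $|Z_j(t_0)|$ over $\mathcal G$, and put $Z^*(t)=\operatorname{sign}(Z_{j^*}(t_0))Z_{j^*}(t)$.*

*(i) With probability tending to one, $\hat j=j^*$ and $T=\max_tZ^*(t)$. Both $T/(g_0S)$ and $|\delta_{j^*}|/\Delta$ tend to one in probability. Uniformly in $t$,*
$$\hat F(t)=\Big(1-e^{-2T(T-Z^*(t))/(t\hat\gamma_{j^*})}\Big)\Big(1-e^{-2T(T-Z^*(t))/((1-t)\hat\gamma_{j^*})}\Big)+o_p(1).$$

*(ii) The probability that $Z^*(t)\le Z^*(t_0)-cS|t-t_0|$ for all $|t-t_0|\ge b/S^2$ tends to one as $n\to\infty$ and then $b\to\infty$.*

*(iii) If $\|\delta\|_2\to0$, then the conditional law, given $j^*$, of*
$$\big(S\{T-Z^*(t_0)\},\ S^2(\hat t-t_0)\big)/\gamma_{j^*}$$
*converges weakly in probability to that of $(M,V)$.*

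## C Proof of main results

### C.1 Proof of Theorem 3.1

For strong signals, use Lemma B.6(i)–(ii).

For weak signals, let $\Psi_1(z)$ be the maximum of $\|z(t)\|$ over $|t-t_0|>b/x_n^2$, and let $\Psi_2(z)=\|z(t_0)\|$. Lemma B.2 gives
$$\mathbb P(|\hat t-t_0|>b/x_n^2)\le\mathbb P(\Psi_1(G)>\|y\|-3\varrho)+o(1).$$
Eventually $3\varrho<1/x_n$, so Lemma B.5 makes this probability arbitrarily small for large $b$. Finally, $x_n\ge g_0S$. ∎

### C.2 Proof of Theorem 3.2

For strong signals, $x_n\sim g_0S$, and Lemma B.6 gives the result with $\lambda_{\hat j}=o_p(1)$.

Assume that the signal is weak. By changing signs of coordinates, we may take $\mu=\mathbb Ey\ge0$. The Gaussian maximal inequality gives
$$\|y-\mu\|\le\bar\lambda_nx_n+O_p(1). \tag{C.1}$$
Since $\limsup\bar\lambda_n<1$, all $y_j$ with $j\in J(b)$ are positive with probability tending to one. They equal $x_n+O_p(1)$, so (C.1) also gives $\max_{j\in J(b)}\lambda_j\le\bar\lambda_n+o_p(1)$.

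**Step 1 (Independent competitors).** Put $\kappa_j=g_0\gamma_j/x_n$. Let $(\Xi_j,M_j,V_j)$ be independent copies of $(\Xi,M,V)$, independent of $y$, and set
$$\tilde j=\arg\max_j\,(y_j+\kappa_jM_j).$$
By (3.1),
$$\mathbb P(y_j+\kappa_jM_j\ge\|y\|\mid y)\le2e^{-2\underline\tau(\|y\|-y_j)/\kappa_j}.$$
Condition $(\mathrm S_\theta)$ holds for some $\theta<1$, and $\underline\tau\bar t/g_0\to1$. By Lemma B.4(iii), the sum of these probabilities over $j\notin J(b)$ is $O_p(1)e^{-cb}$. Thus $\tilde j\in J(b)$ with probability close to one for large $b$. Since $|J(b)|=O_p(1)$, the pair $(M_{\tilde j},V_{\tilde j})$ is tight.

Fix $b$ and condition on $y$. For $j\in J(b)$, consider the processes
$$v\longmapsto\kappa_j^{-1}\{G_j(t_0+v\kappa_j^2/\gamma_j)-y_j\}. \tag{C.2}$$
Their conditional means are $-(y_j/x_n)\{t_0v_++(1-t_0)v_-\}$. On compact sets, their covariances differ by $o(1)$ from those of two-sided Brownian motions with correlations $R_{jl}$.

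By Lemma B.4(i)–(ii), it suffices to consider sequences of values of $y$ along which $|J(b)|$ is bounded, $y_j/x_n\to1$ on $J(b)$, and these correlations vanish. Pass to a subsequence along which $|J(b)|$ is constant and the bounded numbers $\gamma_j$ and $x_n(y_j-\|y\|)$ converge. The processes (C.2) then converge jointly, locally uniformly in law, to independent copies of $\Xi$. The limiting competition has an almost surely unique maximizer $(j,v)$, and $v$ has no atoms. The mesh of $\mathbb T$ is $o(x_n^{-2})$, and Lemma B.5 lets us discard remote pairs as $b\to\infty$.

For nonempty $\mathcal A\subset\mathcal G$ and $v\in(-\infty,\infty]$, let $\Psi_1$ be the maximum of $|z_j(t)|$ over
$$\{(j,t):j\in\mathcal A,\ t\le t_0+v\kappa_j^2/\gamma_j\}.$$
Let $\Psi_2$ be the maximum over the complement, taken as zero if the complement is empty. Since $\varrho x_n\to0$, the preceding argument gives, uniformly in $\mathcal A$,
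$$\mathbb P(\Psi_1(G)-\Psi_2(G)>\pm3\varrho)=\mathbb P(\tilde j\in\mathcal A,\ V_{\tilde j}\le v)+o(1).$$
Write $\hat V=\gamma_{\hat j}(\hat t-t_0)/\kappa_{\hat j}^2$, which is the rescaled error in the theorem. Lemma B.2 and uniformity in $\mathcal A$ yield
$$\sum_j\big|\mathbb P(\hat j=j,\hat V\le v)-\mathbb P(\tilde j=j,V_j\le v)\big|\to0. \tag{C.3}$$

In particular, $\lambda_{\hat j}\le\bar\lambda_n+o_p(1)$. The same argument shows that $\max_{\mathbb T}\|G(t)\|=\|y\|+O_p(1/x_n)$. Lemma B.2 with constant $\Psi_2$ then gives $T/x_n\to1$.

**Step 2 (The score of the winner).** Let $\Omega=(g_0\Gamma)^{-1}$ and $\psi(z)=\Omega(z-\mu)$. Since $\operatorname{Cov}(\psi_j(y),y_j)=1$,
$$\psi_j(y)=\frac{y_j-\mu_j}{g_0\gamma_j}+\eta_j,$$
where $\eta_j$ is centered, independent of $y_j$, and has bounded variance. Lemma B.4 gives
$$\max_{j\in J(b)}|\kappa_j\psi_j(y)-\lambda_j|=O_p(1/x_n).$$
Let $\mathbf e_j$ be the $j$th basis vector. Define
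$$B_j=\{z:|\kappa_j\psi_j(z)-\lambda_j|\le x_n^{-1/2}\},$$
$$\mathcal E_{\bar m}=\{M_{\tilde j}\le\bar m,\ y+\kappa_{\tilde j}M_{\tilde j}\mathbf e_{\tilde j}\in B_{\tilde j}\}.$$
The shift changes $\kappa_j\psi_j$ by $O(\bar m/x_n^2)$. Hence $\liminf_n\mathbb P(\mathcal E_{\bar m})\to1$ as $\bar m\to\infty$.

**Step 3 (The tilt).** Put
$$C_j=\{z:z_j>\max_{l\ne j}(z_l+\kappa_lM_l)\}.$$
This random set is independent of $(y,M_j,V_j)$, and $\tilde j=j$ means $y+\kappa_jM_j\mathbf e_j\in C_j$. Translating the Gaussian density gives, uniformly in $j$ and $0\le m\le\bar m$,
$$\begin{aligned}
\mathbb P(y+\kappa_jm\mathbf e_j\in B_j\cap C_j)
&=\mathbb E\Big[\mathbf 1\{y\in B_j\cap C_j\}\,e^{m\kappa_j\psi_j(y)-m^2\kappa_j^2\Omega_{jj}/2}\Big]\\
&=(1+o(1))\,e^{\lambda_jm}\,\mathbb P(y\in B_j\cap C_j).
\end{aligned}$$
Integrating over $(M_j,V_j)$, we obtain, uniformly in $j$,
$$\mathbb P(V_j\le v\mid\tilde j=j,\mathcal E_{\bar m})=\frac{\mathbb E[e^{\lambda_jM};V\le v,M\le\bar m]}{\mathbb E[e^{\lambda_jM};M\le\bar m]}+o(1).$$
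As $\bar m\to\infty$, this ratio tends to $\mathcal L_{\lambda_j}(v)$, uniformly for $\lambda_j$ in compact subsets of $[0,2\underline\tau)$. Together with (C.3), this proves the theorem. ∎

### C.3 Proof of Corollary 3.1

In (i), $\bar\lambda_n\to0$ and $x_n\sim g_0S$, so Theorem 3.2 applies.

In (ii), fix $\varepsilon\in(0,1)$. Count the coordinates whose noise exceeds $(1-\varepsilon)\sqrt{2g_0\gamma\ell}$ in the direction of $\delta_j$. The mean of this count diverges, and its variance is at most $C$ times its mean by Lemma B.3(i). Together with the Gaussian maximal inequality and Lemma B.4(i), this gives
$$x_n\sim g_0S+\sqrt{2g_0\gamma\ell}=\lambda^{-1}\sqrt{2g_0\gamma\ell}.$$
Thus $\bar\lambda_n$ and all the $\lambda_j$ tend to $\lambda$. Apply Theorem 3.2. ∎

### C.4 Proof of Theorem 3.3

For strong signals, Lemma B.6 gives
$$\hat F(t_0)\Rightarrow(1-e^{-2(1-\tau)M})(1-e^{-2\tau M}),$$
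which is uniform by (3.1).

Assume that the signal is weak. Write $F_y(x)=F(x;y,t_0,\gamma)$ and $T^G=\sup_{[0,1]}\|G(t)\|$.

**Step 1 (The Gaussian pivot).** For $x\ge\|y\|$, let
$$\pi_j=\mathbb P(\sup_t|G_j(t)|>x\mid y).$$
On $\{\|y\|\ge x_n/2\}$, formula (2.1) gives $\pi_j\le4e^{-cx_n(\|y\|-|y_j|)}$. Hence $\pi_j>\varepsilon$ implies $j\in J(b)$, where $b$ depends on $\varepsilon$ but not on $x$.

Apply Lemma B.3(ii) conditionally on $y$, and use Lemma B.4(ii). Letting $n\to\infty$, then $\varepsilon\to0$, and then $N\to\infty$, we get
$$\sup_{x\ge\|y\|}\Big|\mathbb P(T^G\le x\mid y)-\prod_j(1-\pi_j)\Big|=o_p(1).$$

We next compare the product with $F_y$. View either bridge of coordinate $j$ as running from $y_j$ to $0$ in time $u$. Let $\pi^\pm$ be its probabilities of reaching $\pm x$. After reaching one level, it reaches the other with probability at most
$$e^{-4x^2/(u\gamma_j)}=\pi^+\pi^-,$$
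by (2.1) and the strong Markov property. Its probability of reaching neither level therefore differs from $(1-\pi^+)(1-\pi^-)$ by at most $\pi^+\pi^-\le\pi_je^{-cx^2}$.

If $\sum_j\pi_j\le N$, the two products differ by at most $2Ne^{-cx^2}$. Otherwise both are at most $e^{-N}$. Thus
$$\sup_x|\mathbb P(T^G\le x\mid y)-F_y(x)|=o_p(1).$$
The conditional law of $T^G$ is continuous, so $F_y(T^G)$ is asymptotically uniform.

**Step 2 (Trimming and discretization).** For $U\sim N(0,\Gamma)$, the function $(a,b)\mapsto\mathbb E\|a\delta_{\mathcal G}+bU\|$ is convex, positively homogeneous and even in each argument. It is therefore nondecreasing in each argument on $[0,\infty)^2$.

Put $t_1=\min(t_0,1/2)$. For $t\le\tau_0$, both $g(t)$ and $\sqrt{t(1-t)}$ are at most $1-c$ times their values at $t_1$. Hence
$$\mathbb E\|G(t)\|\le(1-c)\mathbb E\|G(t_1)\|,\qquad \mathbb E\|G(t_1)\|\asymp S+\sqrt\ell.$$
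On an interval of length $\varepsilon$, the expected oscillation of $G$ in $\|\cdot\|$ is at most $C\sqrt\varepsilon(S+\sqrt\ell)$. Cover $[0,\tau_0]$ by finitely many such intervals, with $\varepsilon$ small and fixed. Gaussian concentration gives $\sup_{t\le\tau_0}\|G(t)\|<\|G(t_1)\|$ with probability tending to one.

The other end is symmetric. The modulus of continuity of $G$ now yields
$$T^G-\max_{\mathbb T}\|G(t)\|=O_p(\sqrt{L/n})=o_p(\varrho).$$

**Step 3 (Transfer).** Attach an independent standard exponential variable $\chi$ to each factor of (2.2). For the factor with indices $j,\varsigma$ and duration $u$, form
$$\tfrac12\Big\{\varsigma z_j(t)+\sqrt{z_j(t)^2+2u\gamma_j\chi}\Big\}. \tag{C.4}$$
This expression is nondecreasing and 1-Lipschitz in $\varsigma z_j(t)$. The maximum over all factors has distribution function $F(\cdot\,;z(t),t,\gamma)$. Since the largest $\chi$ is $O_p(L)$, replacing $\gamma$ by $\hat\gamma$ changes this maximum by $o_p(\varrho)$.

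For fixed $m$, the moment $\mathbb E\hat F(t_0)^m$ is the probability that $m$ conditionally independent maxima of this kind, computed from $Z(t_0)$ and $\hat\gamma$, are all at most $T$. Condition on the exponentials and apply Lemma B.2 and Step 2. This gives
$$\mathbb EF_y(T^G-4\varrho)^m-o(1)\le\mathbb E\hat F(t_0)^m\le\mathbb EF_y(T^G+4\varrho)^m+o(1).$$

For $x>\|y\|$, write $F_y=\prod_i(1-q_i)$. Since $|q_i'(x)|\le Cxq_i(x)$,
$$F_y'(x)\le Cx\sum_iq_i\prod_{l\ne i}(1-q_l)\le Cx.$$
Also, $F_y$ is continuous and $\varrho T^G=o_p(1)$. By Step 1, both moment bounds tend to $1/(m+1)$. These are the moments of the uniform law. ∎

### C.5 Proof of Theorem 3.4

For strong signals, Lemma B.6(ii) gives $T\{T-Z^*(t)\}\ge cb$ for all $|t-t_0|\ge b/S^2$, with probability close to one. By Lemma B.6(i), these points lie outside $\mathcal C_\alpha$ when $b$ is large.

For weak signals, let $\mathcal D=\{t\in\mathbb T:|t-t_0|>b/x_n^2\}$. Let $\Psi$ be the maximum of (C.4) over all factors and all $t\in\mathcal D$, using the same exponentials for every $t$. Let $\hat\Psi$ be its version with $\hat\gamma$.

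If $\mathcal C_\alpha$ meets $\mathcal D$, then $\hat\Psi(Z)>T\ge\|Z(t_0)\|$ with conditional probability at least $\alpha$. By Lemma B.2,
$$\alpha\,\mathbb P(\mathcal C_\alpha\cap\mathcal D\ne\emptyset)\le\mathbb P(\Psi(G)>x)+o(1),\qquad x=\|y\|-1/x_n.$$
A term (C.4) exceeds $x>0$ only if $u\gamma_j\chi>2x\{x-\varsigma G_j(t)\}$. Since $u(t)/u\ge\tau_0$, this implies $\chi>\theta'\Lambda_{j\varsigma}(t)$ for every $\theta'\in(0,\tau_0]$.

Integrate over the exponentials and apply Lemma B.5. We obtain $\mathbb P(\Psi(G)>x\mid y)\le2\mathcal Q_ne^{-cb}$ with probability tending to one. Let $b\to\infty$ and use $x_n\ge g_0S$. ∎

## D Proofs of useful lemmas

### D.1 Proof of Lemma B.1

For an interval $I$, put
$$Q_I=\sum_{i\in I}X_iX_i^\top,\qquad N_I=\sum_{i\in I}X_i\epsilon_i,\qquad P_I=\hat\Theta Q_I-|I|\mathrm I.$$
By Bernstein's inequality and a union bound, the following hold for all $I$ with probability tending to one:

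- The entries of $N_I$, $\Theta N_I$, $Q_I-|I|\Sigma$ and $\Theta Q_I-|I|\mathrm I$ are bounded by $Cd(|I|)$.
- The entries of $(Q_I-|I|\Sigma)\delta$ and $(\Theta Q_I-|I|\mathrm I)\delta$ are bounded by $Cd(|I|)\|\delta\|_2$.

We work on this event and the event in (A.5). We have
$$P_I=(\Theta Q_I-|I|\mathrm I)+(\hat\Theta-\Theta)(Q_I-|I|\Sigma)+|I|(\hat\Theta\Sigma-\mathrm I). \tag{D.1}$$
Taking $I=(0,n]$ gives $\|\hat\Theta\Sigma-\mathrm I\|_{\max}\le C\sqrt{L/n}$. Consequently, $\|P_I\|_{\max}\le Cd(|I|)$ for every $I$.

**Step 1 (Size and sparsity of the lasso).** Fix $k\ge k_*$. Use the $2s$-sparse target $\beta=\beta^{(1)}-(h/k)\delta$ on $J=(0,k]$, and the target $\beta=\beta^{(2)}$ on $J=(k,n]$. In both cases,
$$\Big\|\sum_{i\in J}X_i(Y_i-X_i^\top\beta)\Big\|_\infty\le A\sqrt{|J|L}/2.$$
Since $s\sqrt{L/n}\to0$, we have $v^\top Q_Jv\ge cn\|v\|_2^2$ whenever $\|v\|_1\le C\sqrt s\|v\|_2$. The basic lasso inequality (Bickel et al., 2009) therefore gives, for $w=\hat\beta_J-\beta$,
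$$\|w\|_2\le C\sqrt{sL/n},\qquad \|w\|_1\le Cs\sqrt{L/n}.$$

On the support of $\hat\beta_J$, the KKT conditions give $|(Q_Jw)_j|\ge A\sqrt{|J|L}/2$. As $\|(Q_J-|J|\Sigma)w\|_\infty\le CsL$, this implies $|(\Sigma w)_j|\ge c\sqrt{L/n}$. The support therefore has size at most $Cs$.

**Step 2 (Stability).** Let $I=(k_*,k]$. Take $(J,J')=((0,k_*],(0,k])$ or $((k_*,n],(k,n])$, and put $v=\hat\beta_{J'}-\hat\beta_J$. Subtracting the KKT conditions and using monotonicity of the subdifferential gives
$$v^\top Q_{J'}v\le Ch\sqrt{L/n}\,\|v\|_1+|v^\top(N_I-Q_Iw)|,$$
where now $w=\hat\beta_J-\beta^{(2)}$. The bounds above imply
$$\|N_I-(Q_I-h\Sigma)w\|_\infty\le Cd(h),\qquad \|\Sigma w\|_2\le C(\sqrt{sL/n}+\|\delta\|_2).$$
Since $v$ is $Cs$-sparse,
$$\|v\|_1\le C\{s\,d(h)+\sqrt s\,h\|\delta\|_2\}/n. \tag{D.2}$$

**Step 3 (Expansion).** Put $w_k=\hat\beta_{(0,k]}-\beta^{(1)}$, $w_k'=\hat\beta_{(k,n]}-\beta^{(2)}$ and
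$$W_k=N_{(0,k]}-\frac{k}{n-k}N_{(k,n]}.$$
Direct substitution gives
$$\frac{\sqrt n\{Z(t)-Z^\circ(t)\}}{1-t}=(\hat\Theta-\Theta)W_k-P_{(0,k]}w_k+\frac{k}{n-k}P_{(k,n]}w_k'-P_I\delta.$$
At $k=k_*$, the right side has sup norm at most $CsL$.

We have $\|W_k-W_{k_*}\|_\infty\le Cd(h)$ and
$$P_{(0,k]}w_k-P_{(0,k_*]}w_{k_*}=P_{(0,k]}(w_k-w_{k_*})+P_Iw_{k_*}.$$
There is an analogous identity on the right segment, and $k/(n-k)$ changes by $O(h/n)$. By (D.2), the increments of the first three terms are bounded by $Cs\sqrt{L/n}\,d(h)+C\nu h$. By (D.1), so is $P_I\delta-\sum_{i\in I}\zeta_i$.

Finally, $\|\bar\zeta\|_\infty\le C\nu$, and $Z^\circ$ satisfies (B.1) with only the first sum on the right. This proves (B.1). The sum involving $\zeta_i$ is at most $C\sqrt{nL}\|\delta\|_2\le Cn\nu$, so the uniform bound follows. ∎

### D.2 Proof of Lemma B.2

Lemma B.1 and (A.3)–(A.4) give $\sup_D|D(Z)-D(Z^\circ)|=o_p(\varrho)$ in the stated cases.

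We use Proposition 2.1 of Chernozhukov et al. (2017). It concerns normalized sums of $n$ independent centered vectors in $\mathbb R^m$ whose coordinates have bounded sub-exponential norms and average variances bounded below. Their probabilities of rectangles differ from the corresponding Gaussian probabilities by at most $C\{\log^7(mn)/n\}^{1/6}$. For $Z^\circ$ and $G$, this is at most $C(L^7/n)^{1/6}$.

With probability tending to one, $\Psi_2(Z^\circ)$ and $\Psi_2(G)$ lie within $C\sqrt L$ of the value of $\Psi_2$ at their common mean. Divide this range into $O(L^3)$ intervals $(b,b+\varrho]$. On each, $D\le a$ implies
$$\Psi_1\le a+b+\varrho,\qquad b<\Psi_2\le b+\varrho.$$
This event is a difference of two nested rectangles, and it implies $D\le a+\varrho$.

Summing over the intervals costs $O((L^{25}/n)^{1/6})=o(1)$ and proves the upper bound. Exchanging $Z^\circ$ and $G$ proves the lower bound. ∎

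### D.3 Proof of Lemma B.3

Let $f^{(m)}$ denote the $m$th Wiener chaos component of $f$. Then
$$\operatorname{Cov}(f_j(U_j),f_l(U_l))=\sum_{m\ge1}R_{jl}^m\langle f_j^{(m)},f_l^{(m)}\rangle.$$
By Schur's inequality, each entrywise power of $R$ has operator norm at most $\|R\|_{\rm op}$. This proves (i).

For (ii), first suppose $\sum_j\pi_j>N$. Both terms are then at most $C/N$, by (i) and Chebyshev's inequality.

Now suppose $\sum_j\pi_j\le N$. Choose a constant $\rho\in[1/2,1)$ with $R\succeq(1-\rho)\mathrm I$. Write
$$U=\sqrt\rho\,U'+\sqrt{1-\rho}\,U'',$$
where $U'$ and $U''$ are independent and have correlation matrices $\{R-(1-\rho)\mathrm I\}/\rho$ and $\mathrm I$. Given $U'$, the events $A_j$ are independent, with probabilities $\Pi_j=\mathbb P(A_j\mid U_j')$.

Nelson's hypercontractive inequality (Janson, 1997, Chapter 5) states that $\|\mathbb E[f(U_j)\mid U_j']\|_{L^2}\le\|f(U_j)\|_{L^{1+\rho}}$. Together with the chaos expansion, it gives
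$$\mathbb E\Pi_j^2\le\pi_j^{2/(1+\rho)},\qquad \operatorname{Var}\Pi_j\le\rho. \tag{D.3}$$

Let $J=\{j:\pi_j>\varepsilon\}$, so $|J|\le N/\varepsilon$. By (D.3) and (i),
$$\sum_{j\notin J}\mathbb E\Pi_j^2+\operatorname{Var}\sum_{j\notin J}\Pi_j\le CN\varepsilon^c.$$
For $a_j\in[0,1]$, we have $|\prod(1-a_j)-e^{-\sum a_j}|\le\sum a_j^2$. It follows that
$$\Big|\mathbb P\Big(\bigcap_jA_j^c\Big)-\mathbb P\Big(\bigcap_{j\in J}A_j^c\Big)\prod_{j\notin J}(1-\pi_j)\Big|\le C\sqrt{N\varepsilon^c}.$$

We may assume $0<|J|r<1$, since otherwise the remaining bound is immediate. Then $R_{JJ}\succeq(1-|J|r)\mathrm I$. Repeat the decomposition on $J$ with $\rho=|J|r$. The variance bound in (D.3) gives
$$\Big|\mathbb P\Big(\bigcap_{j\in J}A_j^c\Big)-\prod_{j\in J}(1-\pi_j)\Big|\le\sum_{j\in J}\mathbb E|\Pi_j-\pi_j|\le|J|^{3/2}\sqrt r.\qquad∎$$

### D.4 Proof of Lemma B.4

By convexity and symmetry,
$$\max(g_0S,\ \mathbb E\|y-\mathbb Ey\|)\le x_n\le g_0S+\mathbb E\|y-\mathbb Ey\|.$$
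Sudakov's inequality and the maximal inequality give $\mathbb E\|y-\mathbb Ey\|\asymp\sqrt\ell$. Gaussian concentration completes (i).

The standard normal density $\phi$ and distribution function $\Phi$ satisfy $\phi(v)\le(1+v_+)(1-\Phi(v))$. Also, $\phi(v)\le e^{-\ell}$ for $v>\sqrt{2\ell}$. Thus, for a normal variable $U$ with any mean and standard deviation $\sigma_*$, the function $H(x)=\mathbb P(|U|>x)$ satisfies
$$-H'(x)\le a\{H(x)+2e^{-\ell}\},\qquad H(x-u)\le e^{au}\{H(x)+2e^{-\ell}\}, \tag{D.4}$$
where $a=(1+\sqrt{2\ell})/\sigma_*$ and $u\ge0$. Write $H_j,a_j$ for these quantities when $U=y_j$.

Fix $N$ and choose $m$ with $\sum_jH_j(m)=N$. Lemma B.3(i) gives $\mathbb P(\|y\|\le m)\le C/N$. As $N$ is arbitrary, it suffices to prove (ii) and (iii) on $\{\|y\|>m\}$.

**Part (ii).** On this event,
$$J(b)\subset J'=\{j:|y_j|>m-b/x_n\}.$$
By (D.4), $\mathbb E|J'|\le e^{Cb}(N+2)$. Also, $\mathbb E\sum_{j\in J'}\eta_j^2\le C\,\mathbb E|J'|$. This proves the first and last assertions.

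Each $j$ has at most $C/r^2$ partners $l$ with $|R_{jl}|>r$. For $l\ne j$, the conditional density of $y_l$ given $y_j$ is bounded. Hence the probability that some $j\in J'$ has such a partner with $\big||y_l|-|y_j|\big|\le b/x_n$ is at most $Cb\,\mathbb E|J'|/(r^2x_n)$, which tends to zero.

**Part (iii).** Put $b_j=2\theta x_n/(\bar t\gamma_j)$. Then
$$\max_j a_j/b_j\le(1+o(1))\bar\lambda_n/(2\theta\underline\tau)\le1-c.$$
By (D.4),
$$\mathbb E\sum_je^{-b_j(m-|y_j|)_+}=\sum_j\int_0^\infty b_je^{-b_ju}H_j(m-u)\,du\le C(N+2).$$
On $\{\|y\|>m\}$, the sum inside the expectation dominates the sum in (iii).

**Part (iv).** The conditional variance of $y_j$ given the other coordinates is bounded below. Apply (D.4) to this conditional law at $m_j=\max_{l\ne j}|y_l|$. We obtain
$$\mathbb P(m_j<|y_j|\le m_j+u)\le Cu\sqrt\ell\,\{\mathbb P(|y_j|>m_j)+2e^{-\ell}\}.$$
The events $\{|y_j|>m_j\}$ are disjoint, so summing over $j$ proves the claim. ∎

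### D.5 Proof of Lemma B.5

Condition on $y$ and consider $t\ge t_0$. For a standard Brownian motion $W$,
$$\frac{\varsigma G_j(t)}{1-t}=\frac{\varsigma y_j}{1-t_0}+\sqrt{\gamma_j}\,W(r),\qquad r=\frac1{1-t}-\frac1{1-t_0}\ge t-t_0.$$
With $v=4x^2r/\gamma_j$, this gives
$$\Lambda_{j\varsigma}(t)=\Lambda_{j\varsigma}(t_0)+v/2-B(v)$$
for another standard Brownian motion $B$. The maximum of $B(v)-v/2$ over $v\ge0$ is standard exponential. Hence, for $0<\theta'<1$,
$$\mathbb E\sup_{v\ge v_0}e^{\theta'(B(v)-v/2)}=\frac{e^{-\theta'(1-\theta')v_0/2}}{1-\theta'}.$$

Choose $\theta''<\theta'<\theta$ such that $(\mathrm S_{\theta''})$ holds. With probability tending to one, $\theta'x\ge(\theta''+c)x_n$ and
$$\Lambda_{j\varsigma}(t_0)\ge\frac{2x(\|y\|-|y_j|)}{\bar t\gamma_j}-C.$$
Each expectation in the lemma is therefore at most
$$Ce^{-cb}\exp\{-2\theta''x_n(\|y\|-|y_j|)/(\bar t\gamma_j)\}.$$
For $j\in J(b)$, the factor $e^{-cb}$ comes from $v_0\ge cb$. For $j\notin J(b)$, it comes from $x_n(\|y\|-|y_j|)>b$. Sum over $j$ and $\varsigma$, and use Lemma B.4(iii).

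The last assertion follows from Markov's inequality, because $\varsigma G_j(t)\ge x$ implies $\Lambda_{j\varsigma}(t)\le0$. ∎

### D.6 Proof of Lemma B.6

**Part (i).** Split $\mathcal G$ into two parts by independent fair coin tosses. With probability $1/2$, the split separates the two largest $|Z_j(t_0)|$. Their gap is then the absolute difference between the maxima of the two parts. For any nontrivial split, that difference is at least the gap.

Apply Lemma B.2 to each split, followed by Lemma B.4(iv). The probability that the gap is at most $L^{-2/3}$ is bounded by $CL^{-1/6}+o(1)$.

Lemma B.1 gives $\|Z(t_0)-\sqrt n\,g_0\delta\|=O_p(\sqrt L)$. Thus $Z^*(t_0)/(g_0S)$ and $|\delta_{j^*}|/\Delta$ tend to one. By (A.3)–(A.4), the remainder in (B.1) satisfies
$$\|r_k\|_\infty\le o(1)(\sqrt h+\Delta h). \tag{D.5}$$
For every fixed $\eta>0$, we have $Cd(h)\le\eta\Delta h/2+C_\eta L/\Delta$. Consequently, with probability tending to one, for all $t$,
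$$\|Z(t)-g(t)Z(t_0)/g_0\|\le\eta S|t-t_0|+C_\eta/L.$$

Take $\eta$ small and use $1-g(t)/g_0\ge|t-t_0|$. For all $t$ and $j\ne j^*$, we obtain
$$|Z_j(t)|\le Z^*(t_0)-\tfrac12L^{-2/3},\qquad -\tfrac12Z^*(t_0)\le Z^*(t)\le Z^*(t_0)+C/L.$$
This proves the assertions about $\hat j$ and $T$. The factors omitted from $\hat F(t)$ change it by at most $4pe^{-cL^{4/3}}=o(1)$.

**Part (ii).** Let $\mathcal H$ be the $\sigma$-field of events invariant under permutations of the pairs $(X_i,\epsilon_i)$ within each of the two segments. The vector $Z(t_0)$, and hence $j^*$ and its sign, are $\mathcal H$-measurable. Given $\mathcal H$, the segments are independently and uniformly ordered.

For independent centered vectors $U_i\in\mathbb R^p$, Nemirovski's inequality (Dümbgen et al., 2010) gives
$$\mathbb E\Big\|\sum_iU_i\Big\|_\infty^2\le CL\sum_i\mathbb E\|U_i\|_\infty^2.$$
Since $\mathbb E\|\xi_i\|_\infty^8\le CL^8$, the first four empirical moments of $\xi_{ij}$ in each segment converge to their expectations, uniformly in $j$. The same holds for $\zeta_{ij}/\|\delta\|_2$.

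At coordinate $j^*$, the sums in (B.1) are therefore centered sums sampled without replacement. Their population variances are $\gamma_{j^*}+o_p(1)$ and $O_p(\|\delta\|_2^2)$.

If $A_h$ is such a sum from a population of size $m$, then $mA_h/(m-h)$ is a martingale. Apply Doob's inequality on the first half of the population and, in reverse order, on the second half. This bounds $\mathbb E[\max_{h\le h_0}A_h^2\mid\mathcal H]$ by $Ch_0$ times the population variance. Summing over dyadic blocks gives
$$\mathbb P\Big(\max_{h\ge b/\Delta^2}\frac{|A_h|}{\Delta h}>\eta\ \Big|\ \mathcal H\Big)\le\frac{O_p(1)}{\eta^2b}.$$
Together with (B.1) and (D.5), this proves (ii).

**Part (iii).** Now $\Delta^{-2}\to\infty$ and $\Delta^{-2}=o(n)$. For $h=O(\Delta^{-2})$, the sum involving $\zeta_i$ and the remainder are uniformly $o_p(1/\Delta)$.

Removing $o(n)$ terms from a population with bounded fourth moment changes its variance by $o(1)$. On this range, the martingale associated with $\xi_{ij^*}$ therefore has conditional increment variances $\gamma_{j^*}+o_p(1)$ and conditional fourth moments $O_p(1)$, uniformly. The martingale functional central limit theorem, applied conditionally on $\mathcal H$ on each side, gives
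$$\frac S{\gamma_{j^*}}\Big\{Z^*\Big(t_0+\frac{v\gamma_{j^*}}{S^2}\Big)-Z^*(t_0)\Big\}\Rightarrow\Xi(v)$$
locally uniformly, with times rounded to the grid. Part (ii) gives tightness of the maximizer, and the argmax continuous mapping theorem proves (iii). ∎
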